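# A necessary and sufficient condition for well-posedness of subordinator-driven storage dynamics and their ergodic control

Claude

*Autonomous unpublished manuscript*

**(Running title: well-posedness of jump-driven storage)**

**Abstract** In the sediment storage model of Yoshioka, Tsujimura, and Yaegashi, the storage is drained by a continuous outflow rate $S\ge0$ and by a pure-jump subordinator of infinite activity. Path-wise uniqueness was assumed there and left open. We determine exactly when it holds, for every such outflow and subordinator. Each compact set of zeros of $S$ having positive capacity with respect to the Lévy tail must keep a positive capacity when $\int Sg^2$ is added to the energy of a density $g$. This condition is also equivalent to uniqueness in law and, when replenishment is allowed only at depletion, to uniqueness of the normalized viscosity solution of the ergodic Hamilton–Jacobi–Bellman (HJB) equation. For every subordinator of this class the condition fails for some $S$, and for small costs the effective Hamiltonians then fill an interval. For Lévy densities comparable to $z^{-1-\alpha}$ near the origin, $0\le\alpha<1$, a concave modulus of continuity $\omega$ guarantees uniqueness for all non-negative outflows if and only if $\int_0 (r^{1+\alpha}\omega(r))^{-1/2}\,\mathrm dr=\infty$.

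## 1. Introduction

We study when a jump-driven model of sediment storage determines its own trajectories and its own optimal long-run cost. Dams interrupt the transport of sediment, and the reach below a dam is often replenished artificially. Yoshioka, Tsujimura, and Yaegashi [1] described this operation as an ergodic control problem under Poisson observations. Their storage decreases through a base flow, whose rate $S$ is an arbitrary non-negative continuous function of the storage, and through floods, which form a subordinator of infinite activity.

Path-wise uniqueness for the resulting stochastic differential equation (SDE) is a standing assumption of [1], and its justification is raised there as a problem. The exact solution and the uniqueness of the effective Hamiltonian were obtained for the special outflow $S(x)=\mu x^{1-\alpha}$. Related sediment models use transport rates that are monotone in the storage [2, 3].

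Without noise, uniqueness is governed by integrability of $1/S$ near the zeros of $S$ [4, 5]. Exact criteria are also known for driftless Brownian equations [6]. For jump noise of finite variation, the drift is the term of highest order, and the available results are sufficient conditions and counterexamples. For noise of stable type with index $\alpha<1$ and a $\beta$-Hölder drift, strong well-posedness holds if $\beta>1-\alpha/2$ [7], and uniqueness in law holds on the line if $\beta>1-\alpha$ [8]. One-sided Lipschitz drifts are covered in [9]. Tanaka, Tsuchiya, and Watanabe [10] showed that uniqueness can fail for $\beta<1-\alpha$, using a symmetric noise and a drift that changes sign. In their example, solutions leave a point in opposite directions. This cannot happen in the sediment model, where every path is monotone. Classical dam theory [11, 12] treats the different situation in which the drift opposes the jumps.

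The objective of this paper is to settle the uniqueness problem in the generality in which it was posed. We show that the only obstruction is a Lebesgue-null set of zeros of $S$ that one solution passes without stopping, while another spends positive time on it. Two capacities detect such sets, and comparing them gives a necessary and sufficient condition (**Theorem 1**). No density, scaling, or other regularity of the Lévy measure is required. To our knowledge, no such criterion was previously available for this class of SDEs, even for stable subordinators.

For the replenishment rule solved in [1], the same condition decides whether the HJB equation is well-posed, and we find all its effective Hamiltonians when it is not (**Theorem 2**). For stable, tempered stable, and gamma floods, we obtain the sharp modulus of continuity for non-negative outflows (**Theorem 3**). The borderline is $r^{1-\alpha}\log^2(1/r)$, which lies beyond the Hölder ranges above.

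Several tools are classical. We use a level-crossing identity of the kind found in [11–13], Siegmund duality [14], and standard constructions of potential theory [15]. Our second capacity is modeled on the relaxed capacities of Dal Maso and Mosco [16]. Delaying a solution on a null set of zeros is a known mechanism for ordinary differential equations [5]. The new ingredients are a comparison lemma for measure solutions of the level-crossing identity and two energy arguments, which relate its exceptional set to the capacities.

The paper is organized as follows. Section 2 introduces the model and the capacities. Section 3 gives the criterion and its consequences for ergodic control. Section 4 evaluates the criterion, and Section 5 concludes. The longer proofs are collected in **Appendix A**.

## 2. Mathematical model

### 2.1 Stochastic process model

Let $D=[0,1]$, and let $L$ be a subordinator without drift whose Lévy measure $\nu$ satisfies
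$$\nu((0,\infty))=\infty,\qquad \int\min\{1,z\}\,\nu(\mathrm dz)<\infty .$$
Let $S\in C(D)$ be non-negative. These assumptions are those of [1] and hold throughout. The uncontrolled storage starting from $x\in D$ obeys
$$X_t=\Big(x-\int_0^tS(X_s)\,\mathrm ds-L_t\Big)^+,\qquad t\ge0. \tag{1}$$
This is the integrated form of the SDE in [1], in which the drift and the jumps are truncated at the depleted state $0$.

The storage is observed at the jump times $\tau_l$ of an independent Poisson process of intensity $\Lambda>0$. We use the replenishment rule for which the theorem of [1] is stated. If the observed storage is $0$, the decision-maker chooses $\eta_l\in\{0,1\}$ from the observations so far, and $\eta_l=1$ refills the storage at cost $c+d$, where $c,d>0$. Otherwise $\eta_l=0$. The objective to be minimized is
$$\liminf_{T\to\infty}\frac1T\,\mathbb E^x\Big[\int_0^T\chi_{\{X_t=0\}}\,\mathrm dt+(c+d)\sum_{\tau_l\le T}\eta_l\Big]. \tag{2}$$

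### 2.2 HJB equation

The HJB equation of (2) for the effective Hamiltonian $H$ and the potential $\Phi$ is
$$H+\mathcal A\Phi=0\ \text{ in }(0,1],\qquad H=1+\Lambda\min\{0,\ \Phi(1)-\Phi(0)+c+d\}, \tag{3}$$
where
$$\mathcal A\varphi(x)=S(x)\varphi'(x)+\int\{\varphi(x)-\varphi((x-z)^+)\}\,\nu(\mathrm dz).$$
We use viscosity solutions defined through global test functions (cf. [17]).

***Definition 1***
*Let $\lambda\in\mathbb R$ and $v\in C(D)$. We write $\mathcal Av\le\lambda$ (resp., $\mathcal Av\ge\lambda$) if $\mathcal A\varphi(x)\le\lambda$ (resp., $\ge\lambda$) whenever $\varphi\in C^1(D)$ and $v-\varphi$ attains its maximum (resp., minimum) over $D$ at $x\in(0,1]$. We write $\mathcal Av=\lambda$ if both hold. A pair $(H,\Phi)\in\mathbb R\times C(D)$ is a viscosity solution of (3) if $\mathcal A\Phi=-H$ and the second equation of (3) holds.*

### 2.3 Capacities

Set $k(z)=\nu((z,\infty))$ for $z>0$ and $k(z)=0$ for $z\le0$. This function is locally integrable and lower semicontinuous. All measures below are non-negative, and a density is identified with its measure. The potential of a measure $\mu$ is
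$$k*\mu(y)=\int k(y-w)\,\mu(\mathrm dw)=\int\mu((y-z,y))\,\nu(\mathrm dz). \tag{4}$$
Its energy is
$$I(\mu)=\int P_\mu(t)\,\nu(\mathrm dt),\qquad P_\mu(t)=(\mu\otimes\mu)\{(x,y):|x-y|<t\}. \tag{5}$$
Since $\nu$ is infinite, a measure with finite energy or bounded potential has no atoms. For measures without atoms,
$$I(\mu)=\iint k(|x-y|)\,\mu(\mathrm dx)\mu(\mathrm dy)=2\int k*\mu\,\mathrm d\mu .$$

For a compact set $K\subset D$, let $K_\varepsilon=\{x\in D:\operatorname{dist}(x,K)\le\varepsilon\}$. Define
$$\frac1{\operatorname{Cap}(K)}=\inf\{I(\mu):\ \mu\text{ is a probability measure on }K\}, \tag{6}$$
$$\frac1{\operatorname{Cap}_S(K)}=\lim_{\varepsilon\to0}\ \inf\Big\{I(g)+\int Sg^2\,\mathrm dx:\ g\text{ is a probability density on }K_\varepsilon\Big\}. \tag{7}$$
Let $Z=\{x\in D:S(x)=0\}$. Our criterion is the following.

**Condition (C).** *Every compact set $K\subset Z$ with $\operatorname{Cap}(K)>0$ has $\operatorname{Cap}_S(K)>0$.*

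***Remark 1*** If the term $I(g)$ were omitted, the infimum in (7) would be $(\int_{K_\varepsilon}\mathrm dx/S)^{-1}$. Thus (C) is a stochastic counterpart of Osgood's condition. It is unchanged when $S$ is replaced by a comparable function, when $\nu$ is multiplied by a positive constant, and when the large jumps are modified.

## 3. Well-posedness

### 3.1 Extremal solutions

Approximating $S$ from above and from below produces a fastest and a slowest solution, marked by the superscripts f and s. The symbol $\bullet$ stands for either one.

***Proposition 1***
*For each $x\in D$, the SDE (1) has adapted solutions $X^{\rm f}\le X^{\rm s}$ such that every càdlàg solution driven by the same path of $L$ lies between them. Each of the two families is Markov. Their mean depletion times $u^\bullet(x)=\mathbb E^x\int_0^\infty\chi_{\{X^\bullet_t>0\}}\,\mathrm dt$ are continuous and non-decreasing, and the measures $\rho=\mathrm du^\bullet$ satisfy on $D$ the identity*
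$$S(y)\,\rho(\mathrm dy)+k*\rho(y)\,\mathrm dy=\mathrm dy. \tag{8}$$

We write $\kappa^\bullet=u^\bullet(1)$. The identity (8) says that each level is crossed once, either by the base flow or by a flood. It leaves room for a singular part of $\rho$ on $Z$, and this is the source of non-uniqueness.

### 3.2 Uniqueness criterion

The next two propositions give sufficiency and necessity.

***Proposition 2***
*If (C) holds, then $X^{\rm f}=X^{\rm s}$ almost surely for each $x\in D$.*

***Proposition 3***
*If $\kappa^{\rm f}=\kappa^{\rm s}$, then (C) holds.*

Together they yield the main result.

***Theorem 1***
*The following statements are equivalent.*

1. *Condition (C) holds.*
2. *For each $x\in D$ and almost every path of $L$, the equation (1) has exactly one càdlàg solution, adapted or not.*
3. *Path-wise uniqueness holds for (1) with $x=1$.*
4. *Uniqueness in law holds for (1) with $x=1$.*
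5. *$\kappa^{\rm f}=\kappa^{\rm s}$.*

Indeed, **Propositions 1-2** give 1⇒2, and 2⇒3 is immediate. Under 3, every solution equals $X^{\rm s}$, which is a fixed function of $L$, so 4 holds. Clearly 4⇒5, and 5⇒1 is **Proposition 3**.

***Remark 2*** Statement 2 is path-by-path uniqueness in the sense of Davie [18]. Nothing in the theorem is specific to sediment. After reflection and scaling, it characterizes uniqueness for $\mathrm dY_t=b(Y_t)\,\mathrm dt+\mathrm dL_t$ up to the exit from any compact interval, for every continuous $b\ge0$.

### 3.3 Ergodic control: comparison and verification results

The two mean depletion times are the extremal viscosity solutions of $\mathcal Au=1$.

***Proposition 4***
*Every convex combination $u$ of $u^{\rm f}$ and $u^{\rm s}$ satisfies $\mathcal Au=1$. Conversely, let $v\in C(D)$ with $v(0)=0$. If $\mathcal Av\le1$, then $v\le u^{\rm s}$. If $\mathcal Av\ge1$, then $v\ge u^{\rm f}$.*

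The exact solution of [1] involves the function
$$h(\kappa)=\frac{1+\Lambda\min\{c+d,\kappa\}}{1+\Lambda\kappa}.$$
It is the unique root $H$ of
$$H=1+\Lambda\min\{0,\ c+d-\kappa H\}. \tag{9}$$

***Proposition 5***
*Suppose that the storage follows $X^\bullet$ between observations. Then the minimum of (2) equals $h(\kappa^\bullet)$ for every $x$. It is attained by refilling at every observed depletion if $c+d\le\kappa^\bullet$, and by never refilling otherwise.*

***Theorem 2***
*Fix $\Lambda,c,d>0$.*

1. *The numbers $H$ for which (3) has a viscosity solution form exactly the interval $[h(\kappa^{\rm s}),h(\kappa^{\rm f})]$. This interval has positive length if and only if (C) fails and $c+d<\kappa^{\rm s}$.*
2. *The equation (3) has exactly one viscosity solution with $\Phi(0)=0$ if and only if (C) holds. In that case $H=h(\kappa^{\rm s})$, $\Phi=-Hu^{\rm s}$, and $H$ is the minimum of (2).*

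To see this, let $(H,\Phi)$ be a viscosity solution and set $v=\Phi(0)-\Phi$, so that $\mathcal Av=H$. If $H\le0$, **Proposition 4** gives $v\le\varepsilon u^{\rm s}$ for every $\varepsilon>0$. Then $\Phi(1)\ge\Phi(0)$, and (3) gives the contradiction $H=1$. Hence $H>0$ and $u^{\rm f}\le v/H\le u^{\rm s}$. By (9), we have $H=h(\kappa)$ with $\kappa=v(1)/H\in[\kappa^{\rm f},\kappa^{\rm s}]$.

Conversely, each such $\kappa$ equals $u(1)$ for a convex combination $u$, and $(h(\kappa),-h(\kappa)u)$ solves (3). Different values of $\kappa$ give different solutions. The function $h$ equals $1$ on $[0,c+d]$ and strictly decreases afterwards. The remaining assertions therefore follow from **Theorem 1** and **Proposition 5**.

## 4. Applications of the criterion

### 4.1 Size of the zero set

Let $\kappa_0$ be the mean depletion time from $x=1$ when $S\equiv0$. For every $S$ we have $0<\kappa^{\rm f}\le\kappa^{\rm s}\le\kappa_0$.

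***Proposition 6***

1. *If $\operatorname{Cap}(\partial Z)=0$, in particular if $\partial Z$ is countable, then (C) holds.*
2. *If $\int_D\mathrm dx/S<\infty$, then (C) holds if and only if $\operatorname{Cap}(Z)=0$.*
3. *For every $\nu$ and every $\varepsilon>0$, there is a continuous $S\ge0$ with $\kappa^{\rm f}<\varepsilon$ and $\kappa^{\rm s}>\kappa_0-\varepsilon$.*

The first statement justifies the assumption of [1] for every outflow that is positive on $(0,1]$ or piecewise monotone, however rough it is. The third shows that no choice of the flood process justifies it for all outflows. When $\kappa^{\rm f}<c+d<\kappa^{\rm s}$, the model does not even determine whether replenishment is worthwhile.

### 4.2 Modulus of continuity

In this sub-section we assume that, for some $\alpha\in[0,1)$,
$$\nu\text{ has, near the origin, a density lying between two positive multiples of }z^{-1-\alpha}. \tag{10}$$
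This covers stable, tempered stable, and gamma subordinators.

***Theorem 3***
*Assume (10). Let $\omega$ be continuous, concave, and strictly increasing on $[0,1]$ with $\omega(0)=0$. Then (C) holds for every $S\ge0$ with $|S(x)-S(y)|\le\omega(|x-y|)$ if and only if*
$$\int_0^1\frac{\mathrm dr}{\sqrt{r^{1+\alpha}\,\omega(r)}}=\infty. \tag{11}$$
*Under (11), the bound $S\le\omega(\operatorname{dist}(\cdot,Z))$ already implies (C).*

For $\omega(r)=r^{1-\alpha}\log^p(1/r)$ near the origin, with $p\ge0$, the test (11) holds exactly when $p\le2$. Beyond this regularity, the answer depends on the zero set in a non-monotone way.

***Proposition 7***
*Assume (10). Let $Z\subset D$ be the symmetric self-similar Cantor set of dimension $\gamma\in(0,1)$, and let $S=\operatorname{dist}(\cdot,Z)^\beta$ with $0<\beta\le1$. Then (C) fails if and only if $\alpha<\gamma<1-\beta$.*

## 5. Conclusions

We characterized the continuous non-negative outflows and infinite-activity subordinators for which the sediment storage SDE has a unique solution. The same capacity condition characterizes well-posedness of the ergodic HJB equation with replenishment at depletion. It also yields a sharp integral test for floods of stable type.

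**Theorem 1** concerns the uncontrolled dynamics and therefore applies under any replenishment rule. We have not treated the HJB equations for replenishment at positive storage or for model ambiguity. A net outflow of either sign, which would describe a reach with natural sediment supply, is also left open, because our comparison lemma uses the monotonicity of the paths.

## Appendix A

The letter $C$ denotes constants that may change from line to line. For a measure $\rho$, we denote by $\rho'$ the density of its absolutely continuous part.

### *A.1 Proof of Proposition 1*

Extend $S$ to $\mathbb R$ by the constants $S(0)$ and $S(1)$. Solutions of (1) are the positive parts of solutions of the first of the equations
$$\tilde X_t=x-\int_0^tS(\tilde X_s)\,\mathrm ds-L_t,\qquad Y_t=a+\int_0^tS(Y_s)\,\mathrm ds+L_t. \tag{12}$$
The process $1-\tilde X$ solves the second equation with the drift $S(1-\cdot)$. Statements on $Y$ therefore carry over to $\tilde X$.

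**Step 1: construction.** Set
$$S_n^{\rm s}(x)=\Big(\inf_y\{S(y)+n|x-y|\}-\tfrac1n\Big)^+,\qquad S^{\rm f}_n(x)=\sup_y\{S(y)-n|x-y|\}+\tfrac1n .$$
These functions are Lipschitz, and $S_n^{\rm s}\uparrow S$, $S_n^{\rm f}\downarrow S$ uniformly. By uniform continuity, for each $n$ and all small $r>0$,
$$S_n^{\rm s}(w)\le S(y)\quad\text{if }|w-y|\le r. \tag{13}$$

Let $Y^{\bullet,n}$ be the solution with the drift $S_n^\bullet$. The difference of two solutions with the same noise is absolutely continuous in time. Gronwall's inequality shows that $Y^{{\rm s},n}$ increases in $n$, that $Y^{{\rm f},n}$ decreases in $n$, and that every solution with the drift $S$ lies between them. The limits $Y^{\rm s}\le Y^{\rm f}$ solve (12) and are the smallest and largest solutions.

These limits are adapted, jointly measurable, and non-decreasing in $a$. Since solutions can be concatenated, an extremal solution is, after time $t$, the extremal solution from its current position for the shifted noise. This gives the Markov property. The same construction gives $\tilde X^\bullet$ and $X^\bullet=(\tilde X^\bullet)^+$.

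**Step 2: occupation measures.** Define
$$\rho_a^\bullet(B)=\mathbb E\int_0^\infty\chi_{\{Y^\bullet_t\in B\}}\,\mathrm dt,\qquad \theta^\bullet(a,x)=\rho_a^\bullet((-\infty,x]),$$
and define $\rho^\bullet_{a,n}$, $\theta_n^\bullet$ likewise from $Y^{\bullet,n}$. These quantities are finite on bounded sets because $Y_t\ge a+L_t$.

Take $\varphi\in C^1(\mathbb R)$ with $\varphi'\ge0$ compactly supported. The chain rule and the compensation formula give, for $\rho=\rho_a^\bullet$,
$$\int_a^\infty\varphi'\,\mathrm dy=\int\Big\{S(y)\varphi'(y)+\int_0^\infty\varphi'(y+w)k(w)\,\mathrm dw\Big\}\rho(\mathrm dy).$$
Thus (8) holds on $[a,\infty)$. It also holds for $\rho_{a,n}^\bullet$ with the drift $S_n^\bullet$.

The potential $k*\rho$ is lower semicontinuous, so $k*\rho\le1$ everywhere. Hence $\rho$ has no atoms and has finite energy on bounded sets. Since there are no atoms, dominated convergence gives $\theta_n^\bullet\to\theta^\bullet$. Because $S_n^{\rm f}\ge1/n$, the measure $\rho^{\rm f}_{a,n}$ has a bounded density. Its potential is then continuous, and by (8) its density is continuous on $[a,\infty)$.

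The support of $\rho=\rho_a^\bullet$ is $[a,\infty)$. It contains $a$ by right-continuity of the paths. Suppose that it contains $y$ and that $\rho((y,y+\delta))=0$. Choose $\varepsilon$ with $\nu((\varepsilon,\delta))>0$. Since $\rho((y-\varepsilon,y])>0$, the process jumps into $(y,y+\delta)$ with positive probability. It then stays there for a positive time, a contradiction.

**Step 3: duality.** Fix $t$ and a Lipschitz drift. The map $a\mapsto Y_t$ is an increasing bijection of $\mathbb R$. Its inverse is $x\mapsto\tilde X_t$ driven by the reversed noise $L_t-L_{(t-s)-}$, $0\le s\le t$, which has the law of $L$. Therefore $\mathbb P^a(Y_t\le x)=\mathbb P^x(\tilde X_t\ge a)$. Integrating in $t$ and letting $n\to\infty$ as in Step 2, we obtain
$$\theta^\bullet(a,x)=\mathbb E^x\int_0^\infty\chi_{\{\tilde X^\bullet_t\ge a\}}\,\mathrm dt. \tag{14}$$

Thus $\theta^\bullet(a,x)$ for the drift $S$ equals $\theta^\bullet(1-x,1-a)$ for the drift $S(1-\cdot)$. In particular, $\theta^\bullet$ is continuous in each variable. Also $u^\bullet=\theta^\bullet(0,\cdot)$, which completes the proof. □

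### *A.2 Auxiliary lemmas*

Write $P_{\mu,\sigma}(t)=(\mu\otimes\sigma)\{|x-y|<t\}$.

***Lemma 1***
*For finite measures $\mu,\sigma$, $t>0$, and $N\in\mathbb N$,*
$$P_{\mu,\sigma}(Nt)\le(2N+1)\sqrt{P_\mu(t)P_\sigma(t)}. \tag{15}$$
*Consequently, $I(\mu*\psi)\le3I(\mu)$ for every probability density $\psi$, and $P_\mu(t')/t'\le5P_\mu(t)/t$ for $t'\ge t$.*

*Proof.* Let $a_i$ and $b_i$ be the masses of $[it,(i+1)t)$ under $\mu$ and $\sigma$. Then $\sum a_i^2\le P_\mu(t)$, $\sum b_i^2\le P_\sigma(t)$, and $P_{\mu,\sigma}(Nt)\le\sum_{|i-j|\le N}a_ib_j$. The Cauchy–Schwarz inequality gives (15). For the consequences, apply (15) with $N=1$ to translates of $\mu$, and with $N=\lceil t'/t\rceil$ to $\sigma=\mu$. □

Let $J=[a,x]\subset D$ with $a<x$, and consider finite measures on $J$ without atoms. We call $\rho$ a *sub-solution* if $k*\rho\le1$ and $S\rho\le(1-k*\rho)\,\mathrm dy$ on $J$. We call $\sigma$ a *super-solution* if $S\sigma'+k*\sigma\ge1$ almost everywhere on $J$.

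***Lemma 2***
*Let $\rho$ be a sub-solution and $\sigma$ a super-solution with $\rho(J)>\sigma(J)$. Then there is a compact Lebesgue-null set $K\subset Z\cap(a,x]$ such that $\rho(K)>0$ and $k*\sigma<1$ on $K$. In particular, $\rho(J)\le\sigma(J)$ for every absolutely continuous sub-solution $\rho$.*

*Proof.* Set $F(y)=(\rho-\sigma)((-\infty,y])$ and $M(y)=\max_{w\le y}F(w)$. Both functions are continuous, and $\mathrm dM\le\rho$. Consider the Borel set of strict records
$$R=\{y\in(a,x]:F(w)<F(y)\text{ for all }w<y\}.$$
The measure $\mathrm dM$ is the image of Lebesgue measure on $(0,M(x)]$ under the map sending a level to the first point at which $F$ attains it. It is therefore carried by $R$, and $\rho(R)\ge M(x)>0$.

For $y\in R$ and every $z>0$, we have $\sigma((y-z,y))<\rho((y-z,y))$. By (4),
$$k*\sigma<k*\rho\le1\quad\text{on }R.$$
At almost every $y\in R$, we also have $\rho'-\sigma'=F'\ge0$, and hence
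$$S\sigma'+k*\sigma<S\rho'+k*\rho\le1.$$
Since $\sigma$ is a super-solution, $R$ is Lebesgue-null. A sub-solution is absolutely continuous on $\{S>0\}$, so $\rho(R\cap Z)>0$. Take a compact $K\subset R\cap Z$ with $\rho(K)>0$. □

***Lemma 3***
*If $\mu$ is a finite measure on $Z$ with $k*\mu\le1$ on $\mathbb R$, then $\mu([a,x])\le\theta^{\rm s}(a,x)$ for $0\le a<x\le1$. Moreover, $\kappa^{\rm f}\le\int_D\mathrm dx/S$.*

*Proof.* Convolve $\mu|_J$ with the uniform density on $[0,r]$. The resulting density has potential at most $1$. By (13), $S_n^{\rm s}$ vanishes on its support when $r$ is small. Its restriction to $J$ is thus an absolutely continuous sub-solution for the drift $S_n^{\rm s}$. By **Lemma 2** for this drift, its mass on $J$ is at most $\theta_n^{\rm s}(a,x)$. Let $r\to0$ and then $n\to\infty$.

For the second claim, we may assume that $1/S$ is integrable. Apply **Lemma 2** on $D$ to the absolutely continuous sub-solution $\rho_{0,n}^{\rm f}$ and the super-solution $\mathrm dx/S$, and let $n\to\infty$. □

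### *A.3 Proof of Proposition 2*

Suppose that $\theta^{\rm s}(a,x)>\theta^{\rm f}(a,x)$ for some $0\le a<x\le1$. Let $\sigma$ be the restriction of $\rho_a^{\rm f}$ to $[a,1]$. **Lemma 2** gives a compact null set $K\subset Z\cap(a,1]$ with $\rho_a^{\rm s}(K)>0$ and $k*\sigma<1$ on $K$. The restriction of $\rho_a^{\rm s}$ to $K$ has finite energy, so $\operatorname{Cap}(K)>0$.

By (C), there are probability densities $g_n$ on $K_{1/n}$ with
$$I(g_n)+\int Sg_n^2\,\mathrm dy\le C.$$
Along a subsequence, they converge weakly to a probability measure $\pi$ on $K$. For large $n$ they are supported in $[a,1]$, and (8) gives
$$1=\int S\sigma'g_n\,\mathrm dy+\int(k*\sigma)\,g_n\,\mathrm dy. \tag{16}$$

Since $S\sigma'\le1$, the first term is at most
$$\Big(\int Sg_n^2\,\mathrm dy\Big)^{1/2}\Big(\int_{K_{1/n}}\sigma'\,\mathrm dy\Big)^{1/2}.$$
It tends to $0$ because $K$ is Lebesgue-null.

In the second term, split the last integral of (4) at $z=\delta$. The part with $z>\delta$ is a continuous function of $y$ bounded by $k*\sigma$. Its integral against $g_n$ therefore has a limit not exceeding $\int k*\sigma\,\mathrm d\pi$. By (15), the part with $z\le\delta$ contributes at most
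$$\int_{(0,\delta]}P_{\sigma,g_n}\,\mathrm d\nu\le3\Big(C\int_{(0,\delta]}P_\sigma\,\mathrm d\nu\Big)^{1/2}.$$
This bound is independent of $n$ and vanishes as $\delta\to0$, because $I(\sigma)<\infty$. Thus (16) yields $1\le\int k*\sigma\,\mathrm d\pi<1$, a contradiction.

Hence $\theta^{\rm s}(a,x)=\theta^{\rm f}(a,x)$ for all $0\le a\le x\le1$. Integrating (14) over $a\in[0,x]$ gives $\mathbb E^x\int_0^\infty(X_t^{\rm s}-X_t^{\rm f})\,\mathrm dt=0$. The claim follows by right-continuity. □

### *A.4 Proof of Proposition 3*

**Step 1: equality on all sub-intervals.** Set $\Delta=\theta^{\rm s}-\theta^{\rm f}\ge0$. We have $Y^{\rm s}\le Y^{\rm f}$, and $\theta^{\rm s}(\cdot,x)$ is non-increasing. Discarding the time before $t$ and using the Markov property gives
$$\Delta(a,x)\ge\mathbb E^a\big[\theta^{\rm s}(Y_t^{\rm s},x)-\theta^{\rm f}(Y_t^{\rm f},x)\big]\ge\mathbb E^a\big[\Delta(Y_t^{\rm f},x)\big].$$
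If $\Delta(a,x)=0$, integration in $t$ shows that $\Delta(\cdot,x)=0$ almost everywhere for $\rho_a^{\rm f}$. By continuity and the full support of $\rho_a^{\rm f}$, we get $\Delta(\cdot,x)=0$ on $[a,x]$.

By the reflection symmetry following (14), the same implication holds in the second variable. Thus $\Delta(0,1)=0$ implies $\Delta(a,x)=0$ for all $0\le a\le x\le1$.

**Step 2: a measure of bounded potential.** Let $K\subset Z$ be compact, and let $\mu_0$ be a probability measure of finite energy on $K$. For large $N$, the compact set $K'=K\cap\{k*\mu_0\le N\}$ has positive $\mu_0$-measure. The measure $\mu=N^{-1}\mu_0|_{K'}$ satisfies $k*\mu\le1$ on $K'$.

At a point $y\notin K'$, the potential is zero if no point of $K'$ lies to the left of $y$. Otherwise it is at most its value at the nearest such point, since $k$ is non-increasing on $(0,\infty)$ and $\mu$ has no atoms. Hence $k*\mu\le1$ on $\mathbb R$.

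**Step 3: replacing $\mu$ by densities.** Divide $D$ into intervals $J_i=[a_i,a_{i+1}]$ of equal length $r$. By **Lemma 3** and Step 1,
$$\mu(J_i)\le\theta^{\rm s}(a_i,a_{i+1})=\theta^{\rm f}(a_i,a_{i+1})=\lim_n\rho^{\rm f}_{a_i,n}(J_i).$$
Multiply the density of a suitable $\rho^{\rm f}_{a_i,n}|_{J_i}$ by a constant in $[0,1]$. Since $S\le S_n^{\rm f}$, we obtain a function $g_i\ge0$ on $J_i$ of mass $\mu(J_i)/2$ with $Sg_i+k*g_i\le1$ on $J_i$. Integrating this inequality against $g_i$ gives
$$I(g_i)+\int Sg_i^2\,\mathrm dy\le\mu(J_i). \tag{17}$$

The sum $g=\sum_ig_i$ has mass $\mu(K)/2$ and vanishes outside $K_r$. For $t<r$, only equal or adjacent intervals contribute to $P_g(t)$, so (15) gives $P_g(t)\le7\sum_iP_{g_i}(t)$. For $t\ge r$, comparing the masses of the intervals gives
$$P_g(t)\le P_\mu(t+2r)\le P_\mu(3t)\le7P_\mu(t).$$
With (17), we conclude that
$$I(g)+\int Sg^2\,\mathrm dy\le7\mu(K)+7I(\mu).$$
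Neither this bound nor the mass of $g$ depends on $r$. Hence $\operatorname{Cap}_S(K)>0$. □

### *A.5 Proof of Proposition 4*

**Step 1: solution property.** Write $u(x)=\rho([0,x])$, where $\rho$ is a convex combination of $\rho_0^{\rm f}$ and $\rho_0^{\rm s}$. It satisfies (8) on $[0,\infty)$. Let $x\in(0,1]$.

Suppose first that $S(x)>0$. Then $\rho$ has a bounded density near $x$, so $k*\rho$ is continuous near $x$ by (4). By (8), $u$ is of class $C^1$ near $x$ and solves the equation point-wise there. Both viscosity inequalities follow.

Now suppose that $S(x)=0$. If $u-\varphi$ is maximal at $x$, then $\mathcal A\varphi(x)\le k*\rho(x)\le1$. If $u-\varphi$ is minimal at $x$, then $\mathcal A\varphi(x)\ge k*\rho(x)$, and we must show that $k*\rho(x)=1$.

The minimum property gives $\rho((x-r,x))\le Cr$ for all $r>0$. Averaging (8) over $(x-r,x)$, we get
$$1=\frac1r\int_{x-r}^xS\,\mathrm d\rho+\int\Big\{\frac1r\int_{x-r}^x\rho((y-z,y))\,\mathrm dy\Big\}\nu(\mathrm dz).$$
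The first term tends to $0$ as $r\to0$, since $S(x)=0$. The expression in braces tends to $\rho((x-z,x))$. It is at most $\rho((x-2z,x))$ when $z\ge r$, and at most $(z/r)\rho((x-2r,x))$ when $z<r$. It is therefore bounded by $\min\{2Cz,\rho(D)\}$. Dominated convergence gives $k*\rho(x)=1$.

**Step 2: lower bound.** Let $\mathcal Av\ge1$ and $0<\varepsilon<1$. The function $\varphi=(1-\varepsilon)\theta_n^{\rm f}(0,\cdot)$ belongs to $C^1(D)$ and satisfies $\mathcal A\varphi\le1-\varepsilon$. Thus $v-\varphi$ can attain its minimum only at $0$, and $v\ge\varphi$. Let $\varepsilon\to0$ and $n\to\infty$.

**Step 3: upper bound.** Let $\mathcal Av\le1$. Fix $n$, take $r$ as in (13), and let $\psi$ be a smooth probability density supported in $(0,r)$. Set
$$f(y)=\int\psi(w-y)\,\rho^{\rm s}_{0,n}(\mathrm dw),\qquad W(y)=(1+\varepsilon)\int_{-\infty}^yf(w)\,\mathrm dw.$$
Integrating (8) for the drift $S_n^{\rm s}$ against $\psi(\cdot-y)$ and using (13), we find $Sf+k*f\ge1$ on $D$.

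Suppose that $m=\max_D(v-W)>0$. The maximum is attained at some $x>0$. Choose $\delta\in(0,x)$ with $v<m$ on $[0,\delta]$. Take a smooth $\zeta:D\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ on $[\delta,1]$, and set $\varphi=\zeta W$.

Then $v-\varphi$ is maximal at $x$. Also, $\varphi=W$ near $x$, and $\varphi((x-z)^+)\le W(x-z)$ for all $z>0$. Hence
$$\mathcal A\varphi(x)\ge(1+\varepsilon)(Sf+k*f)(x)>1,$$
a contradiction. Therefore $v(y)\le W(y)\le(1+\varepsilon)\theta_n^{\rm s}(0,y+r)$ on $D$. Let $\varepsilon,r\to0$ and then $n\to\infty$. □

### *A.6 Proof of Proposition 5*

We follow the verification argument of [1], with the Markov property in place of Itô's formula. Set $H=h(\kappa^\bullet)$ and $\Phi=-Hu^\bullet$. Without interventions, the Markov property gives
$$\mathbb E^x[\Phi(X_t)]-\Phi(x)=H\,\mathbb E^x\int_0^t\chi_{\{X_s>0\}}\,\mathrm ds.$$
Apply this identity between successive observations, conditionally on the observation times. Each refill changes $\Phi$ by $-H\kappa^\bullet$. Writing $C_T$ for the expectation in (2), we obtain
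$$C_T+\mathbb E^x[\Phi(X_T)]-\Phi(x)=HT+(1-H)\,\mathbb E^x\int_0^T\chi_{\{X_t=0\}}\,\mathrm dt+(c+d-H\kappa^\bullet)\,\mathbb E^x\sum_{\tau_l\le T}\eta_l .$$

By (9), we have $(c+d-H\kappa^\bullet)\eta_l\ge(H-1)/\Lambda$ at each observed depletion, with equality for the stated policy. The expected number of observed depletions is $\Lambda\,\mathbb E^x\int_0^T\chi_{\{X_t=0\}}\,\mathrm dt$. The right-hand side is therefore at least $HT$, with equality for that policy. Since $\Phi$ is bounded, dividing by $T$ and letting $T\to\infty$ completes the proof. □

### *A.7 Proof of Proposition 6*

**Statement 1.** A probability measure of finite energy on $K\subset Z$ does not charge $\partial Z$. Some normalized restriction $\mu$ of it is thus compactly supported in the interior of $Z$. Small mollifications $g$ of $\mu$ satisfy $\int Sg^2=0$, and $I(g)\le3I(\mu)$ by **Lemma 1**. Hence $\operatorname{Cap}_S(K)>0$.

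**Statement 2.** If $\operatorname{Cap}(Z)=0$, then (C) is vacuous. For the converse, note that $Z$ is Lebesgue-null. Every probability density $g$ on $Z_\varepsilon$ satisfies
$$1\le\int Sg^2\,\mathrm dx\cdot\int_{Z_\varepsilon}\frac{\mathrm dx}S.$$
The last factor tends to $0$, so $\operatorname{Cap}_S(Z)=0$. Thus (C) forces $\operatorname{Cap}(Z)=0$.

**Statement 3.** Apply A.1 to the zero drift. The densities of $\rho^{\rm f}_{0,n}$ on $D$ are bounded, have potentials at most $1$, and have masses tending to $\kappa_0$. After a slight scaling, we obtain a bounded $f_0\ge0$ on $E_0=D$ with mass greater than $\kappa_0-\varepsilon$ and $k*f_0\le1-\delta$ for some $\delta>0$.

Suppose that $f_j$ is bounded and supported on a finite union $E_j$ of closed intervals. Partition $E_j$ into short intervals, and spread the mass of $f_j$ on each of them uniformly over its closed left half. This defines $f_{j+1}$ and $E_{j+1}$, with $|E_{j+1}|=|E_j|/2$.

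As the mesh tends to zero, $f_{j+1}$ stays bounded and converges weakly* to $f_j$ in $L^\infty(D)$. The family $\{k(y-\cdot):y\in D\}$ is compact in $L^1(D)$, so the potentials converge uniformly on $D$. Choose the mesh so that they differ by at most $2^{-j-1}\delta$. Then $k*f_j\le1$ on $D$ for all $j$. The same bound holds on $\mathbb R$, since the potentials are non-increasing on $[1,\infty)$.

A weak limit point $\mu$ of $(f_j)$ has the mass of $f_0$ and is carried by the compact null set $Z=\bigcap_jE_j$. By lower semicontinuity, $k*\mu\le1$. **Lemma 3** gives $\kappa^{\rm s}>\kappa_0-\varepsilon$ for every $S$ vanishing on $Z$.

Finally, choose $t_j\downarrow0$ strictly with $|Z_{t_j}|\le2^{-j}$. Take a continuous non-decreasing function $w$ with $w(0)=0$ and $w(t_j)=1/j$. Then $1/w(\operatorname{dist}(\cdot,Z))$ is integrable on $D$. For $S=Nw(\operatorname{dist}(\cdot,Z))$ with $N$ large, **Lemma 3** gives $\kappa^{\rm f}<\varepsilon$. □

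### *A.8 Proof of Theorem 3*

For large $n$, define $r_n$ by $\omega(r_n)=2^{-n}$. Concavity gives $r_{n+1}\le r_n/2$. The following lemma averages mollifications over many scales.

***Lemma 4***
*Assume $S\le\omega(\operatorname{dist}(\cdot,Z))$. Let $\mu$ be a probability measure of finite energy with compact support in $Z\cap(0,1)$, and set $q_n=P_\mu(r_n)/r_n$. If $\sum_n2^n/q_n=\infty$, then every neighborhood of $\operatorname{supp}\mu$ carries a probability density $g$ with $I(g)\le3I(\mu)$ and $\int Sg^2\le1$.*

*Proof.* Let $\mu_n$ be the convolution of $\mu$ with the uniform density on $[0,r_n]$, and set $b_n=(2^{-n}q_n)^{1/2}$. We have $S\le2^{-n}$ on the support of $\mu_n$. For $m\le n$, we have $\int\mu_m\mu_n\,\mathrm dx\le q_m$, and $q_m\le5q_n$ by **Lemma 1**. Therefore
$$\int S\mu_m\mu_n\,\mathrm dx\le2^{-n}q_m\le\sqrt5\,2^{-(n-m)/2}\,b_mb_n.$$

Set $B=\sum_{n=N}^{N'}b_n^{-2}$ and $g=B^{-1}\sum_{n=N}^{N'}b_n^{-2}\mu_n$. Summing the geometric factors gives
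$$\int Sg^2\,\mathrm dx\le CB^{-2}\sum_{n=N}^{N'}b_n^{-2}=\frac CB.$$
Choose $N$ so large that $g$ is carried by the given neighborhood and by $D$. Then choose $N'$ with $B\ge C$. The energy bound follows from **Lemma 1**. □

**Sufficiency.** Assume (11), and let $K\subset Z$ be compact with positive capacity. It carries a probability measure $\mu$ of finite energy with compact support in $(0,1)$.

The integral in (11) over $[r_{n+1},r_n]$ is at most $C(2^nr_n^{1-\alpha})^{1/2}$, so these numbers have an infinite sum. The intervals $(r_n,2r_n)$ are disjoint. Summing over large $n$ and using (10), we get
$$\sum_nr_n^{1-\alpha}q_n=\sum_nr_n^{-\alpha}P_\mu(r_n)\le C\sum_n\int_{r_n}^{2r_n}P_\mu\,\mathrm d\nu\le CI(\mu).$$
By the Cauchy–Schwarz inequality,
$$\infty=\sum_n(2^nr_n^{1-\alpha})^{1/2}\le\Big(\sum_n\frac{2^n}{q_n}\Big)^{1/2}\Big(\sum_nr_n^{1-\alpha}q_n\Big)^{1/2}.$$
Thus **Lemma 4** applies and gives $\operatorname{Cap}_S(K)>0$.

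**Necessity.** Suppose that the integral in (11) is finite. Then the numbers
$$e_j=\big(2^{-j(1-\alpha)}/\omega(2^{-j})\big)^{1/2}$$
are summable. Set $G(r)=(\omega(r)/r^{1+\alpha})^{1/2}$. Monotonicity and concavity of $\omega$ give $1\le G(r/2)/G(r)\le2$.

Let $N_j$ be the largest power of $2$ not exceeding $G(2^{-j})/G(1)$. Then $N_0=1$, $N_{j+1}/N_j\in\{1,2\}$, and
$$\frac{2^{j\alpha}}{N_j}\le Ce_j,\qquad\frac{2^{-j}N_j}{\omega(2^{-j})}\le Ce_j. \tag{18}$$

Starting from $D$, construct $N_j$ closed dyadic intervals of length $2^{-j}$ at stage $j$. Keep both halves of every interval if $N_{j+1}=2N_j$, and keep only the left halves otherwise. Let $Z$ be the limit set, and let $\mu$ be the probability measure obtained by splitting mass equally. Then $P_\mu(2^{-j})\le4/N_j$. By (10) and (18), $I(\mu)\le C+C\sum_je_j<\infty$, so $\operatorname{Cap}(Z)>0$.

Set $S=\omega(\operatorname{dist}(\cdot,Z))$. It has the modulus $\omega$ because $\omega$ is subadditive. We have $|Z_{2^{-j}}|\le3\cdot2^{-j}N_j\to0$, and $S\ge\omega(2^{-j})/2$ outside $Z_{2^{-j-1}}$. By (18), $\int_D\mathrm dx/S\le C\sum_je_j<\infty$. Condition (C) fails by the second statement of **Proposition 6**. □

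### *A.9 Proof of Proposition 7*

The set $Z$ meets at most $Ct^{-\gamma}$ cells of a grid of mesh $t\le1$. Hence $P_\mu(t)\ge t^\gamma/C$ for every probability measure $\mu$ on $Z$, and $|Z_t|\le Ct^{1-\gamma}$. If $\gamma\le\alpha$, the first bound gives $\operatorname{Cap}(Z)=0$, and (C) holds.

Let $\gamma>\alpha$. The natural measure $m$ on $Z$ gives each ball $B(y,t)$, with $y\in Z$ and $t\le1$, a mass comparable to $t^\gamma$. Thus $I(m)<\infty$. If $\gamma<1-\beta$, then $1/S$ is integrable, and (C) fails by **Proposition 6**.

It remains to treat $\gamma>\alpha$ with $\gamma\ge1-\beta$. Let $K\subset Z$ be compact with positive capacity. Take a probability measure $\mu$ of finite energy with compact support in $K\cap(0,1)$. For small $r$, set
$$\mu^r=\int\frac{m|_{B(y,r)}}{m(B(y,r))}\,\mu(\mathrm dy).$$
This is a probability measure on $Z\cap K_r$ with compact support in $(0,1)$. By (15),
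$$P_{\mu^r}(t)\le7P_\mu(t)\quad(t\ge r),\qquad P_{\mu^r}(t)\le C(t/r)^\gamma P_\mu(r)\quad(t<r).$$
Since $\gamma>\alpha$ and $r^{-\alpha}P_\mu(r)\le CI(\mu)$, we obtain $I(\mu^r)\le CI(\mu)$ uniformly in $r$.

Apply **Lemma 4** to $\mu^r$ with $\omega(t)=t^\beta$, so that $r_n=2^{-n/\beta}$. Here $q_n\le C_r2^{n(1-\gamma)/\beta}\le C_r2^n$, and therefore $\sum_n2^n/q_n=\infty$. We obtain a probability density $g$ on $K_{2r}$ with $I(g)+\int Sg^2\le CI(\mu)+1$. Hence $\operatorname{Cap}_S(K)>0$, and (C) holds. □
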